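\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Most Explainable Classifier with Many Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coverage of a classifier at a point is the radius of the largest single-label ball containing the point. It cannot be infinite everywhere once there are three labels, and we ask how large it can be. For $k\ge3$ equally likely labels and Gaussian data, the largest coverage attainable at almost every point is exactly $\frac12\Phi^{-1}(\frac12+\frac1k)$, and for $k=3$ the optimal classifier is essentially unique. If a fraction $\delta\le1/4$ of the data may go unexplained, the largest coverage in any dimension is of order $1/k+\sqrt{\delta/\log(e+k^2\delta)}$. The main ingredient is a dimension-free isoperimetric inequality for the set where three labels meet.
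\end{abstract}

\section{Introduction}

An anchor explains a prediction by exhibiting a simple region around the observation on which the prediction is constant \cite{Ri18}. Mullins \cite{Mu19} takes the regions to be euclidean balls, measures them by their radius, and shows that a non-trivial classifier has arbitrarily large anchors at every point only if it consists of two halfspaces. This leaves no candidate for the most explainable classifier when a task has three or more labels. Guarantees on the size of anchors are listed as a direction for further work in \cite{Mu23}, but we know of no result on how the best guarantee depends on the number of labels.

In this paper, we determine that dependence for Gaussian data. We find the exact optimum when almost every point must be explained, and the optimum up to absolute constants when a fraction $\delta$ of points may be left out. The closest earlier result is the bound of Fawzi, Fawzi, and Fawzi \cite{Fa18} on adversarial robustness, which concerns balls \emph{centered} at the observation. That problem is governed by the area of the decision boundary, whose minimum is also well understood \cite{Sc11,MN22}. An anchor need not be centered, so a flat piece of boundary costs nothing. The cost arises where three labels meet or where a label is thin, and our main task is to show that a classifier with many labels cannot avoid both.

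Section \ref{s:framework} fixes notation, and Section \ref{s:quantile} defines our measure of explainability and states the two main theorems. Section \ref{s:constructions} constructs the classifiers that attain them. Sections \ref{s:exact} and \ref{s:exceptions} prove that no classifier does better, first without exceptional points and then with them. Section \ref{s:conclusion} concludes.

\section{Classifiers and Gaussian Data} \label{s:framework}

Following \cite{Mu19}, a \emph{classifier} $P$ is a partition of $\RR^n$ into \emph{labels} and a meagre, Lebesgue null \emph{refinement set}. We assume that there are finitely many labels and that they are measurable. An \emph{anchor} for $x$ is an open ball that contains $x$ and lies in a label. The \emph{coverage} $C_P(x)$ is the supremum of the radii of the anchors for $x$, and is zero if there are none.

Coverage has no meaning until the scale of the features is fixed, and we let the data fix it. Let $\gamma$ be the standard Gaussian measure on $\RR^n$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. A classifier with $k$ labels is \emph{balanced} if each label has measure $1/k$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only.

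We use two classical facts. The first is the Gaussian isoperimetric inequality \cite{Bo75,ST78}: the open $t$-neighborhood $A^t$ of a measurable set $A$ satisfies
\begin{equation} \label{e:iso}
\gamma(A^t)\ge G_t(\gamma(A)), \qquad G_t(b)=\Phi(\Phi^{-1}(b)+t).
\end{equation}
If $t>0$ and $0<\gamma(A)<1$, equality forces $A$ to be a halfspace up to a null set \cite{CK01,BJ17}. Observe that $G_t(0)=0$ and that $G_t$ is strictly concave, since $G_t'(b)=\exp(-t\Phi^{-1}(b)-t^2/2)$.

The second is hypercontractivity \cite{Ne73}. If $(Y_1,Y_1'),\dots,(Y_d,Y_d')$ are independent pairs of jointly Gaussian standard variables with correlations in $[0,\kappa]$, then for Borel sets $A,A'\subset\RR^d$,
\begin{equation} \label{e:hyper}
\Pr[Y\in A,\ Y'\in A']\le\big(\Pr[Y\in A]\,\Pr[Y'\in A']\big)^{1/(1+\kappa)}.
\end{equation}

\section{Explainability by Quantile Coverage} \label{s:quantile}

Call a point \emph{explained at radius $r$} if it has an anchor of radius $r$, and let $E_r(P)$ be the closed set of points that are not. This set grows with $r$. For $0\le\delta<1$, the \emph{$\delta$-coverage} of $P$ is
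\[
C_P^\delta=\sup\{r>0:\gamma(E_r(P))\le\delta\}, \qquad \sup\emptyset=0.
\]
It is the $\delta$-quantile of $C_P(x)$. In particular, $C_P^0$ is the essential infimum of coverage, which is the pointwise coverage of \cite{Mu19} with null sets of edge cases ignored.

What prevents three labels from being explained everywhere? The basic obstruction is local.

\begin{lem} \label{l:three}
No point is at distance less than $r/7$ from three disjoint open balls of radius $r$.
\end{lem}

\begin{proof}
If $x$ were such a point and $c_1,c_2,c_3$ were the centers, then
\[
12r^2\le\sum_{i<j}|c_i-c_j|^2\le3\sum_i|c_i-x|^2<9(8r/7)^2<12r^2. \qedhere
\]
\end{proof}

A classifier can avoid this obstruction by stacking its labels in layers, but then some layers are thin. Our first theorem says exactly how thin. Put
\[
r_k=\tfrac12\,\Phi^{-1}\big(\tfrac12+\tfrac1k\big).
\]

\begin{thm} \label{t:exact}
Let $k\ge3$ and $n\ge1$. The maximum of $C_P^0$ over balanced classifiers on $\RR^n$ with $k$ labels is $r_k$. Up to rotation and null sets, every maximizer has the slabs $\{-2r_k<x_1<0\}$ and $\{0<x_1<2r_k\}$ as two of its labels. In particular, the maximizer is unique in this sense when $k=3$.
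\end{thm}

The most explainable classifier with three labels is therefore not linear, since its third label is the union of two opposite halfspaces. Our second theorem gives the value of tolerating exceptions.

\begin{thm} \label{t:main}
Let $k\ge3$, $0\le\delta\le1/4$, and $n\ge k$. Over balanced classifiers on $\RR^n$ with $k$ labels,
\[
\sup_P C_P^\delta\ \asymp\ \frac1k+\sqrt{\frac{\delta}{\log(e+k^2\delta)}}.
\]
The upper bound holds for every $n\ge1$.
\end{thm}

Exceptions thus gain at most a constant factor until $\delta$ reaches $1/k^2$, whereas any fixed $\delta>0$ raises the optimum from order $1/k$ to order $1/\sqrt{\log k}$. For comparison, the isoperimetric argument of \cite{Fa18} limits centered anchors to radius $\lesssim\delta/\sqrt{\log k}$. Some restriction on $\delta$ is needed: when $k=3$ and $\delta=1/3$, two labels can be halfspaces and $C^\delta_P$ is infinite.

\section{Slab and Layered Classifiers} \label{s:constructions}

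The \emph{slab classifier} cuts $\RR^n$ along the hyperplanes $x_1=\Phi^{-1}(\frac12+\frac jk)$, for integers $|j|<k/2$, and places these hyperplanes in the refinement set. Each bounded interval of values of $x_1$ gives a label. For even $k$, the two remaining halfspaces are two more labels. For odd $k$, they have measure $1/(2k)$ each and together form one label.

\begin{thm} \label{t:slab}
The slab classifier is balanced and has $C_P^0\ge r_k\ge1/k$.
\end{thm}

\begin{proof}
Balance holds by construction. The narrowest slabs are the two next to the origin, which have width $2r_k$. An open halfspace, or an open slab of width at least $2r_k$, is a union of balls of radius $r_k$. Finally, $r_k\ge1/k$ because $(\Phi^{-1})'\ge\sqrt{2\pi}$.
\end{proof}

To reach radii well beyond $1/k$, we first divide the space by a short decision list and then peel each part into rounded layers. Only the corners of the decision list go unexplained.

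\begin{thm} \label{t:layered}
Let $n\ge k\ge3$ and $1/k\le r\le1/\sqrt{\log k}$. There is a balanced classifier on $\RR^n$ with $k$ labels and $\gamma(E_r(P))\lesssim r^2\log(ekr)$.
\end{thm}

\begin{proof}
Let $m=\min\{k,\lceil(9kr)^4\rceil\}$, so that $m\ge3$ and $\log m\lesssim\log(ekr)$. Write $k=k_1+\dots+k_m$, with each $k_i$ equal to $\lfloor k/m\rfloor$ or $\lceil k/m\rceil$. Then $\mu_i=k_i/k$ lies in $[\frac1{2m},\frac2m]$. For $i<m$, define $q_i=\mu_i/(\mu_i+\dots+\mu_m)$ and $b_i=\Phi^{-1}(1-q_i)$, and put
\[
O_i=\{x_j<b_j\text{ for all }j<i,\ x_i>b_i\},\qquad O_m=\{x_j<b_j\text{ for all }j<m\}.
\]
These orthants are disjoint, and $\gamma(O_i)=\mu_i$.

\emph{The corners.} Observe that $\frac1{2m}\le q_j\le\min\{\frac45,\frac4{m-j+1}\}$. Hence $|b_j|\le\sqrt{2\log(2m)}$ and $r|b_j|\lesssim1$. The Mills ratio bound $\varphi(b)\le(1+|b|)(1-\Phi(b))$ gives
\[
\gamma\{|x_j-b_j|<r\}\le2r\varphi(b_j)e^{r|b_j|}\lesssim q_j\,r\sqrt{\log m}.
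\]
A point of $O_i$ at distance less than $r$ from at most one of its defining hyperplanes lies in a ball of radius $r$ inside $O_i$: take the point as center, and move the center away from that hyperplane if necessary. The coordinates are independent conditionally on $O_i$. So the conditional probability of being close to two of the hyperplanes is
\[
\lesssim r^2\log m\,\Big(1+\sum_{j<i}q_j\Big)^2\le r^2\log m\,\Big(1+4\log\frac m{m-i+1}\Big)^2.
\]
Multiply by $\mu_i\le2/m$ and sum over $i$. Since $\int_0^1(1+4\log\frac1t)^2dt<\infty$, the points lying in no ball of radius $r$ inside an orthant have measure $\lesssim r^2\log m$. If $m=k$, the orthants are the labels and we are done.

\emph{The layers.} Otherwise $m\ge(9kr)^4$. Fix $O=O_i$ with $k_i\ge2$, let $w$ be the sum of its inward unit normals, and for $t\ge0$ put
\[
K_t=O+(t+r)w+B(0,r).
\]
These open convex sets decrease to the empty set, and $K_0$ is the union of the balls of radius $r$ in $O$. Moreover, $K_{t+2r}+B(0,2r)\subset K_t$.

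We claim that if $t'\ge t+2r$, then $K_t\setminus\overline{K_{t'}}$ is a union of balls of radius $r$. Let $x$ belong to it. If $\dist(x,K_{t'})\ge2r$, any ball of radius $r$ in $K_t$ containing $x$ will do. Otherwise, let $y$ be the point of $\overline{K_{t'}}$ nearest to $x$, and let $\nu=(x-y)/|x-y|$. The ball $B(y+r\nu,r)$ contains $x$, misses $\overline{K_{t'}}$ by convexity, and lies in $K_{t'}+B(0,2r)\subset K_t$. This proves the claim.

For $S=O$ or $S=K_0$ and $t\ge0$, H\"older's inequality gives
\[
\Big|\frac d{dt}\gamma(S+tw)\Big|=\Big|\int_{S+tw}\langle x,w\rangle\,d\gamma\Big|\le3^{1/4}\sqrt m\,(2/m)^{3/4}\le3m^{-1/4}\le\frac1{3kr}.
\]
Thus $\gamma(K_t\setminus K_{t+2r})\le1/k$. Since $O+3rw\subset K_{2r}$, also $\gamma(O\setminus K_{2r})\le1/k$. We can therefore choose $t_l$ with $\gamma(K_{t_l})=(k_i-l)/k$ for $1\le l<k_i$, and these satisfy $t_1\ge2r$ and $t_{l+1}\ge t_l+2r$. The boundaries of the sets $K_{t_l}$ cut $O$ into $k_i$ labels of measure $1/k$. Put all boundaries in the refinement set. By the claim, almost every point of $K_0$ is still explained at radius $r$, so the estimate for the corners bounds $\gamma(E_r(P))$.
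\end{proof}

\section{Coverage without Exceptions} \label{s:exact}

We prove Theorem \ref{t:exact} through two lemmas. The first shows that a classifier explained almost everywhere is arranged like a tree. The second shows that the middle of this tree is heavy.

In both lemmas, we assume that $\gamma(E_r(P))=0$. Call the connected components of $\RR^n\setminus E_r(P)$ \emph{cells}. Each cell lies in one label, is a union of balls of radius $r$, and has null boundary. Two cells are \emph{adjacent} if their closures meet.

\begin{lem} \label{l:tree}
The adjacency graph is a tree. For a cell $D$, define its \emph{branches} to be the unions of the closed cells in the components of the tree with $D$ removed. Distinct branches of $D$ are at distance at least $2r$.
\end{lem}

\begin{proof}
By comparing volumes, a bounded set meets only finitely many cells. The closed cells therefore cover $\RR^n$, any union of them is closed, and the graph is connected. By passing to a limit of centers, each $x\in\overline D$ lies in the closure of a ball of radius $r$ inside $D$. Lemma \ref{l:three} then shows that no point lies in three closed cells.

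Suppose that some edge lies on a cycle. Delete it from a spanning tree that contains it. This divides the cells into two connected families joined by at least two edges of the graph. The corresponding unions of closed cells are closed connected sets that cover $\RR^n$. Their intersection is a locally finite disjoint union of at least two non-empty closed sets, so it is disconnected. This contradicts the unicoherence of $\RR^n$.\footnote{If $\RR^n$ is the union of two closed connected sets, then their intersection is connected \cite{Ku68}.}

Now let $F,F'$ be distinct branches of $D$, which are disjoint closed sets. Take $y\in F'$, let $x\in F$ be nearest to $y$, and put $t=|x-y|>0$. As a boundary point of $F$, the point $x$ lies in $\overline D$. It is thus in the closures of two disjoint balls of radius $r$, one in $F$ and one in $D$. These must be $B(x-r\nu,r)$ and $B(x+r\nu,r)$ for some unit vector $\nu$. Since $B(y,t)$ misses the first ball, $y=x+t\nu$. Since $y\notin D$, it is not in the second ball, and so $t\ge2r$.
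\end{proof}

Call a cell \emph{central} if each of its branches has measure at most $1/2$.

\begin{lem} \label{l:central}
A central cell exists. If $D$ is central and $u=\gamma(D)<1/2$, then $2r\le\Phi^{-1}(\frac12+u)$. If equality holds, then $D$ has exactly two branches, and up to null sets they are halfspaces of measures $\frac12$ and $\frac12-u$.
\end{lem}

\begin{proof}
Walk through the tree, always stepping into a branch of measure greater than $1/2$ if there is one. The walk never turns back. If it continued forever, the families of cells ahead of it would decrease to the empty family while keeping measure greater than $1/2$. So it stops at a central cell.

The measures $b_j$ of the branches of $D$ are positive, are at most $1/2$, and sum to $1-u$. They are therefore majorized by $(\frac12,\frac12-u,0,\dots)$. The $r$-neighborhoods of the branches are disjoint by Lemma \ref{l:tree}. By \eqref{e:iso} and concavity,\footnote{If there are infinitely many branches, first merge a tail of small total measure into one term. This strictly decreases the sum, since $G_r$ is strictly subadditive.}
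\[
1\ge\sum_jG_r(b_j)\ge G_r(\tfrac12)+G_r(\tfrac12-u)=\Phi(r)+\Phi\big(r-\Phi^{-1}(\tfrac12+u)\big).
\]
This rearranges to $2r\le\Phi^{-1}(\frac12+u)$. In the case of equality, strict concavity forces the $b_j$ to be exactly $\frac12$ and $\frac12-u$, and equality holds in \eqref{e:iso} for both branches.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
Every cell of a balanced classifier has measure at most $1/k$. Lemma \ref{l:central} thus gives $C_P^0\le r_k$, and Theorem \ref{t:slab} attains this value.

Suppose that $C_P^0=r_k$, and put $r=r_k$. The points explained at radius $r'$ are dense for each $r'<r$. By passing to a limit of balls in a fixed label, every point lies in the closure of an anchor of radius $r$. So each point of $E_r(P)$ is on the boundary of a ball that misses $E_r(P)$. This set therefore has no Lebesgue density points and is null.

By Lemma \ref{l:central}, every central cell now has measure $1/k$, so it is a whole label, and it is a case of equality. The rest of the proof is up to null sets. Take a central cell $D$. Its branches are disjoint halfspaces, so after a rotation they are $\{x_1\ge0\}$ and $\{x_1\le-2r\}$, and $D=\{-2r<x_1<0\}$. The neighbor $D'$ of $D$ in the first branch has $\{x_1\le0\}$ as one of its own branches, so $D'$ is also central. Its other branch is then a halfspace of measure $\frac12-\frac1k$ disjoint from $\{x_1\le 0\}$. Hence $D'=\{0<x_1<2r\}$.
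\end{proof}

\section{Coverage with Exceptions} \label{s:exceptions}

Once exceptions are allowed, the labels need not form a tree, and we need a lower bound on the measure lost where they meet. We obtain it from three lemmas. The first says that a small system of walls which nearly closes up can be almost entirely removed by changing a small set. The second estimates how often a random arc or disc meets a given set. The third uses these estimates to position the walls.

The first lemma adapts to Gaussian space the small-set coboundary expansion of Kaufman, Kazhdan, and Lubotzky \cite{KKL16} and Evra and Kaufman \cite{EK16}. Combining small rotations with hypercontractivity follows Ledoux's approach to ordinary isoperimetry \cite{Le94}.

Fix $0<s\le1/2$ and put $\rho=\cos s$, so that $1-\rho\ge\frac25s^2$. Choose unit vectors $v_0,\dots,v_3\in\RR^4$ with $\langle v_i,v_j\rangle=\rho^{|i-j|}$. Let $\Gamma$ be an $n\times4$ matrix of independent standard Gaussians, and put $X_i=\Gamma v_i$. Then $X_0,X_1,X_2,X_3$ is a reversible Markov chain with stationary law $\gamma$. For Borel functions $\alpha,\beta:\RR^n\times\RR^n\to\ZZ_2$ with $\alpha$ symmetric, define
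\begin{align*}
\|\alpha\|&=\Pr[\alpha(X_0,X_1)=1],\\
\eta(\alpha,\beta)&=\Pr[\alpha(X_0,X_1)+\alpha(X_1,X_2)+\alpha(X_2,X_3)\ne\beta(X_0,X_3)].
\end{align*}
For $f:\RR^n\to\ZZ_2$, write $df(x,y)=f(x)+f(y)$. Observe that $\eta(\alpha+df,\beta+df)=\eta(\alpha,\beta)$.

\begin{lem} \label{l:repair}
If $\|\alpha\|\le e^{-40/s^2}$, there is a Borel function $f:\RR^n\to\ZZ_2$ with $\gamma\{f=1\}\le4\|\alpha\|$ and $\|\alpha+df\|\le8\eta(\alpha,\beta)$.
\end{lem}

\begin{proof}
Write $\eta=\eta(\alpha,\beta)$. We may assume that $\|\alpha\|>8\eta$, since otherwise $f=0$ works. Let $f(x)$ be a most likely value of $\alpha(X_0,X_1)$ given $X_0=x$, and put $\alpha'=\alpha+df$. Then
\[
\gamma\{f=1\}\le2\|\alpha\|,\qquad\|\alpha'\|\le5\|\alpha\|,\qquad\Pr[\beta(X_0,X_3)=1]\le3\|\alpha\|+\eta\le4\|\alpha\|.
\]
Given $(X_1,X_2)$, the events $\alpha(X_0,X_1)=f(X_1)$ and $\alpha(X_2,X_3)=f(X_2)$ are independent, and each has probability at least $1/2$. So both or neither occur with conditional probability at least $1/2$. In that case, the three values of $\alpha$ along the chain sum to $\alpha'(X_1,X_2)$. Hence
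\begin{equation} \label{e:step}
\tfrac12\|\alpha'\|\le\eta+\Pr[\alpha'(X_1,X_2)=1,\ \beta(X_0,X_3)=1].
\end{equation}

The pair of sums $(X_1+X_2,\,X_0+X_3)$ is independent of the pair of differences $(X_1-X_2,\,X_0-X_3)$. Their coordinatewise correlations are $\rho/\sqrt{1-\rho+\rho^2}$ and $\rho/\sqrt{1+\rho+\rho^2}$, respectively, and both are at most $\kappa=\sqrt\rho$. We have $\frac{1-\kappa}{1+\kappa}\ge\frac{1-\rho}4\ge\frac{s^2}{10}$ and $5\|\alpha\|\le e^{-39/s^2}$. By \eqref{e:hyper}, the last term of \eqref{e:step} is at most
\[
(5\|\alpha\|)^{2/(1+\kappa)}\le5\|\alpha\|\,e^{-3.9}\le\|\alpha\|/8.
\]
Therefore $\|\alpha'\|\le\|\alpha\|/2$.

Replace $(\alpha,\beta)$ by $(\alpha+df,\beta+df)$, which leaves $\eta$ unchanged, and repeat for as long as the norm exceeds $8\eta$. The supports of the successive functions $f$ have total measure at most $2\|\alpha\|(1+\frac12+\cdots)=4\|\alpha\|$. Their sum is thus defined almost everywhere, even if the process does not stop, and it has the required properties.
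\end{proof}

For $\tau\in\{\rho,\rho^3\}$, the \emph{$\tau$-arc} from $x$ to $y$ is the path
\[
t\mapsto\frac{(1-t)x+ty}{\sqrt{(1-t)^2+t^2+2\tau t(1-t)}},\qquad0\le t\le1.
\]
If $v,v'$ are unit vectors with $\langle v,v'\rangle=\tau$, the $\tau$-arc from $\Gamma v$ to $\Gamma v'$ is the image under $\Gamma$ of the spherical geodesic from $v$ to $v'$. Let $\Delta$ be the disc formed by the geodesic triangles $v_0v_1v_2$ and $v_0v_2v_3$. Then $\Gamma$ maps its boundary to the loop made of the $\rho$-arcs $X_0X_1$, $X_1X_2$, $X_2X_3$ and the $\rho^3$-arc $X_3X_0$. The triangles lie in two-dimensional caps of radii $s$ and $2s$, so $\Delta$ has area at most $5\pi s^2\le16s^2$.

\begin{lem} \label{l:random}
Let $u,\tilde u:\RR^n\to\RR$ be $(1/h)$-Lipschitz, put $\Psi=(u,\tilde u)$ and $\lambda=s/h$, and let $\sigma$ be the $\rho$-arc from $X_0$ to $X_1$. For Borel sets $S\subset\RR^n$ and $Q\subset\RR^2$,
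\[
\EE\int_0^1|(u\circ\sigma)'(t)|\,\one_S(\sigma(t))\,dt\le\lambda\gamma(S),\qquad
\EE\,\mathrm{area}\big(Q\cap\Psi(\Gamma\Delta)\big)\le32\lambda^2\gamma\{\Psi\in Q\}.
\]
\end{lem}

\begin{proof}
Let $v$ be a unit vector, and let $e_1,e_2$ be orthonormal vectors tangent to the sphere at $v$. Then $\Gamma v,\Gamma e_1,\Gamma e_2$ are independent with law $\gamma$. By Rademacher's theorem, $\Psi$ is almost surely differentiable at $\Gamma v$. Given $\Gamma v$, the derivatives of $u\circ\Gamma$ and $\tilde u\circ\Gamma$ along $e_1$ and $e_2$ are centered Gaussians of variance at most $h^{-2}$. Each has mean absolute value at most $1/h$, and by Cauchy--Schwarz their Jacobian determinant has mean absolute value at most $2/h^2$. Integrating over the geodesic $v_0v_1$, which has length $s$, gives the first bound. Integrating over $\Delta$ and applying the area formula \cite[3.2.5]{Fe69} gives the second.
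\end{proof}

A point $q=(a,b)\in(0,\frac12)^2$ defines a \emph{wall} $\{u>a,\ \tilde u=b\}$. Call an arc \emph{regular} if $\tilde u=b$ at only finitely many times, none of which is an endpoint or has $u=a$. Such an arc \emph{crosses} the wall at the times when $\tilde u-b$ changes sign and $u>a$. Let $\alpha_q(x,y)$ and $\beta_q(x,y)$ be the parities of the numbers of crossings of the $\rho$-arc and the $\rho^3$-arc from $x$ to $y$. We set them to zero for arcs that are not regular.

\begin{lem} \label{l:wall}
In the setting of Lemma \ref{l:random}, there is a $q\in(0,\frac12)^2$ for which the four random arcs are almost surely regular and
\[
\|\alpha_q\|\le6\lambda\,\gamma\{u>0,\ 0<\tilde u<\tfrac12\},\qquad
\eta(\alpha_q,\beta_q)\le384\lambda^2\,\gamma\{\Psi\in(0,\tfrac12)^2\}.
\]
\end{lem}

\begin{proof}
Choose $q$ uniformly from $(0,\frac12)^2$. By the one-dimensional area formula, a Lipschitz function on an interval takes almost every value finitely often. Each arc is therefore regular for almost every $q$, and Fubini's theorem gives the claim about regularity.

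The same formula bounds the mean over $q$ of the number of crossings of $\sigma$ by
\[
2\int_0^1|(\tilde u\circ\sigma)'(t)|\,\one_S(\sigma(t))\,dt,\qquad S=\{u>0,\ 0<\tilde u<\tfrac12\}.
\]
By Lemma \ref{l:random}, the mean of $\|\alpha_q\|$ is at most $2\lambda\gamma(S)$.

Suppose next that the four arcs are regular and cross the wall an odd number of times in total. The image of their loop under $\Psi$ then crosses a ray from $q$ an odd number of times. It has non-zero winding number about $q$, and so $q\in\Psi(\Gamma\Delta)$. Since $q$ has density $4$, Lemma \ref{l:random} bounds the mean of $\eta(\alpha_q,\beta_q)$ by $128\lambda^2\gamma\{\Psi\in(0,\frac12)^2\}$. By Markov's inequality, with probability at least $1/3$ neither quantity exceeds three times the bound on its mean.
\end{proof}

We can now prove the isoperimetric inequality on which Theorem \ref{t:main} rests. We make no attempt to optimize its constants.

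\begin{thm} \label{t:triple}
Let $U_1,\dots,U_k\subset\RR^n$ be disjoint Borel sets of measure at most $\eps$, where $0<e^{164}\eps\le h\le1/2$. Suppose that no point is at distance less than $h$ from three of them. Then $E=\RR^n\setminus\bigcup_iU_i$ satisfies
\[
\gamma(E)\ge10^{-6}\min\{1,\ h^2\log(h/\eps)\}.
\]
\end{thm}

\begin{proof}
Write $\delta=\gamma(E)$ and $\Lambda=\log(h/\eps)\ge164$. The hypothesis on distances survives if we decrease $h$, and $h^2\Lambda\le41$ when $h=e^{164}\eps$. If $h^2\Lambda>41$, we decrease $h$ until equality holds. We may thus assume that $h^2\Lambda\le41$, and it suffices to prove $\delta\ge10^{-6}h^2\Lambda$. Put
\[
s=\sqrt{41/\Lambda}\in[h,\tfrac12],\qquad\lambda=s/h\ge1,\qquad\theta=e^{-40/s^2}=e^{-40\Lambda/41}.
\]
Since $e^{\Lambda/41}\ge e^4>25$, we have $50\lambda\eps\le25e^{-\Lambda}\le\theta$. We will construct small sets $Z_i$ such that $X_0$ and $X_1$ lie in the same one except with probability $\lesssim\lambda^2\delta$. Hypercontractivity will show that this probability is close to one.

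\emph{Step 1: choosing walls.} Let $u_i=\max\{0,1-\dist(\cdot,U_i)/h\}$ and $N_i=\{u_i>0\}$. No point lies in three of the open sets $N_i$. For $i\ne j$, put
\[
\delta_{ij}=\gamma(E\cap N_i\cap N_j),\qquad m_{ij}=\min\{\gamma(U_i\cap N_j),\ \gamma(U_j\cap N_i)\}.
\]
The sets $N_i\cap N_j$ are disjoint for distinct pairs. Hence
\begin{equation} \label{e:sums}
\sum_{i<j}\delta_{ij}\le\delta,\qquad\sum_{j\ne i}m_{ij}\le\gamma(U_i)\le\eps\quad\text{for each }i.
\end{equation}
Orient each pair, writing $i\to j$, so that $m_{ij}=\gamma(U_i\cap N_j)$. For $i\to j$, apply Lemma \ref{l:wall} with $(u,\tilde u)=(u_i,u_j)$. This gives a point $(a_{ij},b_{ij})$, a wall $W_{ij}$, and parities $\alpha_{ij},\beta_{ij}$. We index these objects by the unordered pair. Observe that
\[
\{u_i>0,\ 0<u_j<\tfrac12\}\subset(U_i\cap N_j)\cup(E\cap N_i\cap N_j),
\]
and that $\{0<u_i<\frac12,\ 0<u_j<\frac12\}\subset E\cap N_i\cap N_j$. Therefore
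\[
\|\alpha_{ij}\|\le6\lambda(m_{ij}+\delta_{ij}),\qquad\eta(\alpha_{ij},\beta_{ij})\le384\lambda^2\delta_{ij}.
\]

\emph{Step 2: the regions between the walls.} Let $\Omega=\{\max_iu_i>\frac12\}$, an open set containing $\RR^n\setminus E$. We partition $\Omega$ into sets $V_1,\dots,V_k$. A point that lies in only one $N_i$ goes to $V_i$. A point of $N_i\cap N_j$ with $i\to j$ goes to $V_j$ if $u_j>b_{ij}$, and to $V_i$ otherwise.

A point of $U_i$ can go to $V_j$ with $j\ne i$ only if $i\to j$ and the point lies in $N_j$. By \eqref{e:sums},
\begin{equation} \label{e:V}
\gamma(V_j\setminus E)\le\eps+\sum_{i\ne j}m_{ij}\le2\eps.
\end{equation}

Near a point of $\Omega$ that lies in only one $N_i$, we have $u_i>\frac12$ and all other $u_j$ are close to zero, so the assignment is constant there. In $\Omega\cap N_i\cap N_j$ with $i\to j$, it is locally constant except where $u_j=b_{ij}$. Such points have $u_i>\frac12>a_{ij}$, so they are exactly the points of $\Omega\cap W_{ij}$. Consequently, a regular arc in $\Omega$ changes region exactly when it crosses a wall, and at $W_{ij}$ it passes between $V_i$ and $V_j$. If the $\rho$-arc from $x$ to $y$ lies in $\Omega$ and is regular for every wall, then
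\begin{equation} \label{e:parity}
\one_{V_i}(x)+\one_{V_i}(y)=\sum_{j\ne i}\alpha_{ij}(x,y)\pmod2\qquad\text{for every }i.
\end{equation}

\emph{Step 3: removing the walls.} If $m_{ij}\ge\delta_{ij}$, then $\|\alpha_{ij}\|\le12\lambda m_{ij}\le\theta$, and we let $f_{ij}=f_{ji}$ be the function given by Lemma \ref{l:repair}. Otherwise $\|\alpha_{ij}\|\le12\lambda\delta_{ij}$, and we let $f_{ij}=f_{ji}=0$. In both cases,
\begin{equation} \label{e:f}
\gamma\{f_{ij}=1\}\le48\lambda m_{ij},\qquad\|\alpha_{ij}+df_{ij}\|\le3072\lambda^2\delta_{ij}.
\end{equation}
Define $g_i=\one_{V_i}+\sum_{j\ne i}f_{ij}$ modulo $2$. Each $f_{ij}$ occurs in two of these functions, so $\sum_ig_i=1$ on $\Omega$. We may therefore partition $\RR^n\setminus E$ into sets $Z_1,\dots,Z_k$, where $x\in Z_i$ if $i$ is the least index with $g_i(x)=1$. By \eqref{e:sums}, \eqref{e:V}, and \eqref{e:f},
\[
\gamma(Z_i)\le2\eps+48\lambda\eps\le\theta.
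\]

\emph{Step 4: comparing two estimates.} Suppose that $X_0,X_1\notin E$, that the arc $\sigma$ between them lies in $\Omega$, and that $(\alpha_{ij}+df_{ij})(X_0,X_1)=0$ for every pair. By \eqref{e:parity}, almost surely $g_i(X_0)=g_i(X_1)$ for all $i$. Then $X_0$ and $X_1$ lie in the same $Z_i$.

The first condition fails with probability at most $2\delta$. If it holds and the second fails, then the $(1/h)$-Lipschitz function $\max_iu_i$ falls from $1$ to $\frac12$ along $\sigma$. Its values below $1$ are taken only in $E$, so by Lemma \ref{l:random} and Markov's inequality this has probability at most $2\lambda\delta$. By \eqref{e:sums} and \eqref{e:f}, the third condition fails with probability at most $3072\lambda^2\delta$. Together with \eqref{e:hyper}, these bounds give
\[
1-3076\lambda^2\delta\le\sum_i\Pr[X_0,X_1\in Z_i]\le\sum_i\gamma(Z_i)^{2/(1+\rho)}\le\theta^{\frac{1-\rho}{1+\rho}}\le\theta^{s^2/5}=e^{-8}.
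\]
Since $\lambda^2=41/(h^2\Lambda)$, we conclude that $\delta\ge10^{-6}h^2\Lambda$.
\end{proof}

Theorem \ref{t:triple} applies to any partition of $\RR^n$ into finitely many Borel sets of measure at most $\eps$. Let $T$ be the set of points at distance less than $2h$ from three parts. Removing $T$ from each part leaves sets that satisfy the hypothesis, so $\gamma(T)\gtrsim\min\{1,h^2\log(h/\eps)\}$ whenever $e^{164}\eps\le h\le1/2$.

The factor $h^2$ is familiar from Gromov's waist inequality \cite{Gr03,Kl16}, by which every continuous map to the plane has a fiber whose $h$-neighborhood has measure at least $1-e^{-h^2/2}$. That inequality has no term that grows as the parts shrink. Isaksson, Kindler, and Mossel \cite{IKM12} bound the interface of three parts in a discrete product space, with bounds that decay in the dimension and in the number of parts. Here the bound is free of the dimension, and Theorem \ref{t:layered} shows that the logarithm has the right order.

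\begin{proof}[Proof of Theorem \ref{t:main}]
We use the fact that $\psi(z)=z/\log(e+z)$ is increasing.

For the lower bound, put $r=c\sqrt{\delta/\log(e+k^2\delta)}$, where $c\le1$ is a small absolute constant. If $r\le1/k$, Theorem \ref{t:slab} suffices. Otherwise, $k^2r^2\le\psi(k^2)\le k^2/\log k$, so Theorem \ref{t:layered} applies. Since $\log(ekr)\le2\log(e+k^2\delta)$, it gives a classifier with $\gamma(E_r(P))\lesssim c^2\delta$. This is at most $\delta$ when $c$ is small, and then $C^\delta_P\ge r>1/k$.

For the upper bound, suppose that $\gamma(E_r(P))\le\delta$. Let $U_i$ be the union of the anchors of radius $r$ in the $i$th label, and put $h=r/7$. By Lemma \ref{l:three}, no point lies in three of the neighborhoods $U_i^h$. By \eqref{e:iso} and concavity,
\[
2\ge\sum_iG_h(\gamma(U_i))\ge k\,G_h(1/k)\sum_i\gamma(U_i)\ge\tfrac34k\,G_h(1/k).
\]
Hence
\begin{equation} \label{e:crude}
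h\le\Phi^{-1}\big(\tfrac8{3k}\big)-\Phi^{-1}\big(\tfrac1k\big)\lesssim1/\sqrt{\log k}.
\end{equation}
If $h>1/2$, this bounds both $k$ and $h$ by absolute constants, so $h\lesssim1/k$. The same conclusion holds if $kh<e^{164}$.

In the remaining case, Theorem \ref{t:triple} applies with $\eps=1/k$. By \eqref{e:crude}, $h^2\log(kh)\le h^2\log k\lesssim1$, and so $\delta\gtrsim h^2\log(kh)$. With $y=kh\ge e$, this reads $k^2\delta\gtrsim y^2\log y$. Applying $\psi$ gives $\psi(k^2\delta)\gtrsim y^2$, which is $h^2\lesssim\delta/\log(e+k^2\delta)$.
\end{proof}

The upper bound extends beyond Gaussian data. Suppose that the data is the image of a standard Gaussian vector under an $\ell$-Lipschitz map, as in the generative model of \cite{Fa18}. No point is at distance less than $r/(7\ell)$ from the preimages of three of the sets $U_i$. The same proof then gives the upper bound of Theorem \ref{t:main}, multiplied by $\ell$.

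\section{Conclusion} \label{s:conclusion}

With three or more equally likely labels, coverage on Gaussian data has a finite optimum. Parallel slabs attain it exactly when almost every point must be explained. They remain optimal up to a constant factor until a fraction of about $1/k^2$ of the data may be left out, and beyond that point a decision list with rounded layers takes over. We have not determined the exact optimum for $\delta>0$, nor its order when the dimension is fixed and $k$ grows.

\end{document}
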